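# The Optimal Depth of $p$-Laplacian Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

The $^p$GNN of Fu, Zhao and Bian uses $K$ rounds of message passing to approximate the minimizer of a $p$-Laplacian regularization problem with fidelity weight $\mu$. We determine how small $K$ can be for any message passing scheme, up to factors depending only on $p$. We consider the worst case over unweighted graphs and degree-normalized features of norm at most one, with $\mu\le 1/2$ and small error $\varepsilon$. For root-mean-square error and any number of channels, the optimal depth is $\mu^{-1/p}\log(1/\varepsilon)$ when $p\ge2$ and $\mu^{-1/p}\varepsilon^{-(2-p)/p}$ when $1\le p<2$. For $p>2$ it is attained by a new scheme that improves polynomially on the $\mu^{-1/2}\log(1/\varepsilon)$ guarantee of accelerated gradient descent. For error $\varepsilon$ at every node and one channel, the optimal depth is $\mu^{-2/p}\log(1/\varepsilon)$ when $p\ge2$ and $\mu^{-1/(p-1)}\varepsilon^{-(2-p)/(p-1)}$ when $1<p<2$, and no finite depth suffices when $p=1$. The lower bounds hold on graphs of degree at most six, for networks of unlimited width.

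## 1. Introduction

In this paper, we study how many layers a graph neural network (GNN) needs in order to carry out $p$-Laplacian regularization. Many GNNs are obtained by unrolling an iteration for a graph regularization problem (Klicpera et al., 2019; Liu et al., 2021). Building on Zhou & Schölkopf (2005), Fu et al. (2022) unroll a reweighted iteration for the $p$-Laplacian, and they report that the resulting $^p$GNN performs well on heterophilic graphs and on graphs with noisy edges.

Their Theorem 2 states that, for $p>1$ and a suitable $\mu$ depending on the input, a step of the iteration does not increase the objective. It gives no rate. This leaves open how deep the network must be, and whether another propagation rule could be much shallower. For $p=2$ the problem is linear and the answer is classical. For $p>2$ the Hessian at the minimizer can have condition number of order $1/\mu$, which suggests a depth of order $\mu^{-1/2}$. We show that the correct order is $\mu^{-1/p}$.

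**Table 1.** Optimal worst-case depth, up to factors depending only on $p$. Graphs are unweighted, normalized features have norm at most one, $0<\mu\le1/2$, and $0<\varepsilon\le\varepsilon_p$.

| | Root-mean-square error, any number of channels | Error at every node, one channel |
|---|---|---|
| $p=1$ | $\mu^{-1}\varepsilon^{-1}$ | $\infty$ |
| $1<p<2$ | $\mu^{-1/p}\varepsilon^{-(2-p)/p}$ | $\mu^{-1/(p-1)}\varepsilon^{-(2-p)/(p-1)}$ |
| $p\ge2$ | $\mu^{-1/p}\log(1/\varepsilon)$ | $\mu^{-2/p}\log(1/\varepsilon)$ |

Our contributions are as follows.

(1) **Acceleration beyond the condition number.** For $p\ge2$ we give a scheme that halves the objective gap in $O(\mu^{-1/p})$ rounds on every graph. It combines a coupled primal–dual regularizer, in the spirit of Sherman (2017), with a Hardy inequality satisfied by the minimizer.

(2) **An optimal node-wise scheme.** For one channel and $p>1$, the implicit version of the update of Fu et al. has optimal depth for node-wise error. Neither momentum nor learning can improve its worst-case order.

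(3) **Matching lower bounds.** Every entry of Table 1 is a lower bound for all architectures, even those that know the whole graph in advance. There are no logarithmic gaps.

The case $p=2$ and the mean-square upper bound for $p<2$ follow from standard techniques and are included to complete the table. Related work is discussed in Appendix A, and the proofs are in Appendices C and D.

## 2. Preliminaries and Background

**Notation.** Let $\mathcal G$ be a finite, undirected, unweighted graph without isolated nodes. It has degrees $d_i$ and volume $\mathrm{vol}=\sum_id_i$. An *arc* is an ordered pair $(i,j)$ of adjacent nodes. We write $\mathbb E$ for the average over all arcs $(i,j)$, which is symmetric in $i$ and $j$, and $\mathbb E_i$ for the average over the neighbors $j$ of $i$.

Signals take values in $\mathbb R^c$, with Euclidean norm $|\cdot|$. For a node signal $u$ and an arc signal $g$, put
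$$\|u\|^2=\mathbb E|u_i|^2,\qquad\|u\|_\infty=\max_i|u_i|,\qquad\|g\|^2=\mathbb E|g_{ij}|^2 .$$
Let $\phi(s)=|s|^{p-2}s$ with $\phi(0)=0$, and let $1/p+1/q=1$. The positive constants $C,\kappa$ may change from line to line. They, and all constants in asymptotic notation, depend only on $p$.

**$p$-Laplacian Regularization.** Given features $X$, the objective of Fu et al. is
$$\mathcal L_p(F)=\frac12\sum_{(i,j)}\Big|\frac{F_i}{\sqrt{d_i}}-\frac{F_j}{\sqrt{d_j}}\Big|^p+\mu\sum_i|F_i-X_i|^2 .$$
We assume $0<\mu\le1/2$ throughout and substitute
$$u_i=\frac{F_i}{\sqrt{d_i}},\quad x_i=\frac{X_i}{\sqrt{d_i}},\quad\lambda=\frac{2\mu}p\le1,\quad h=\lambda^{1/p},\quad(\nabla u)_{ij}=\frac{u_i-u_j}{h}.$$
Then $\mathcal L_p(F)=\mu\,\mathrm{vol}\cdot P(u)$, where
$$P(u)=\tfrac1p\,\mathbb E|\nabla u|^p+\|u-x\|^2 .$$
Let $u^*$ be the unique minimizer, and let $\operatorname{gap}(u)=P(u)-P(u^*)$. Note that $\|u-u^*\|^2=\|F-F^*\|_{\mathrm F}^2/\mathrm{vol}$.

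We assume throughout that $x$ lies in $\mathcal B=\{u:\|u\|_\infty\le1\}$. Projecting each $u_i$ onto the unit ball does not increase $P$, so $u^*\in\mathcal B$. The minimizer is characterized by
$$\mathbb E\langle g^*,\nabla v\rangle+2\,\mathbb E\langle u^*_i-x_i,v_i\rangle=0\quad\text{for all }v.\tag{1}$$
Here $g^*=\phi(\nabla u^*)$ if $p>1$, and $g^*_{ij}$ is a subgradient of $|\cdot|$ at $(\nabla u^*)_{ij}$ if $p=1$. For $p>1$, Eq. (1) reads
$$\mathbb E_i\,\phi(u^*_i-u^*_j)+\lambda(u^*_i-x_i)=0\quad\text{for all }i.\tag{2}$$

**Problem Formulation.**

**Definition 1 (Depth).** A *scheme of depth $K$* maps $(\mathcal G,x)$ to a node signal whose value at $i$ depends on $x$ only through the features within distance $K$ of $i$. It may depend arbitrarily on $\mathcal G,p,\mu,\varepsilon$ and $c$. Let $K_2$ be the least depth of a scheme whose output $u$ satisfies $\|u-u^*\|\le\varepsilon$ for all $\mathcal G$ and all $x\in\mathcal B$. Define $K_\infty$ in the same way, with the norm $\|\cdot\|_\infty$ and $c=1$.

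Definition 1 covers all $K$-layer message passing networks, with any width, attention mechanism or positional encoding of the graph. Our own schemes need much less. They use no node identifiers or global information, and they store $O(c)$ real numbers per node and arc. We count communication rounds and treat computation inside a node as exact.

## 3. Depth-Optimal $p$-Laplacian Message Passing

### 3.1 Primal–Dual Framework

For $p>1$, let $f(g)=|g|^q/q$, and let $\mathcal Z$ be the set of pairs $z=(u,g)$ with $u\in\mathcal B$ and $g$ an arc signal. For $p=1$, let $f=0$ and also require $|g_{ij}|\le1$. We do not require $g_{ij}=-g_{ji}$. Node $i$ stores $u_i$ and the values $g_{ij}$ on its outgoing arcs.

Define a convex function and a skew-symmetric bilinear form by
$$H(u,g)=\|u-x\|^2+\mathbb Ef(g),\qquad\Lambda\big((u,g),(u',g')\big)=\mathbb E\langle g',\nabla u\rangle-\mathbb E\langle g,\nabla u'\rangle .$$
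Given a regularizer $R$ and a step size $\eta$, an *epoch* of length $T$ is the following form of dual extrapolation (Nesterov, 2007). Put $Q_0=R$, and for $t=0,\dots,T-1$ let
$$
\begin{aligned}
z^t&=\arg\min_{\mathcal Z}Q_t,\\
w^t&=\arg\min_{\mathcal Z}\{Q_t+\eta H+\eta\Lambda(\cdot,z^t)\},\\
Q_{t+1}&=Q_t+\eta H+\eta\Lambda(\cdot,w^t).
\end{aligned}\tag{3}
$$
We write $\tau=\eta T$, and $\bar w=(\bar u,\bar g)$ for the average of $w^0,\dots,w^{T-1}$.

### 3.2 Accelerated Message Passing

**The Scheme for $p\ge2$.** Given $u^0\in\mathcal B$, set $a=74(p-1)$, $\eta=h/12$ and
$$R(u,g)=\|u-u^0\|^2+\mathbb E\big[(a+|u_i-u^0_i|^2)f(g_{ij})\big]-a\,\mathbb E\langle g,\nabla u^0\rangle.\tag{4}$$
The epoch returns $v=(au^0+\tau\bar u)/(a+\tau)\in\mathcal B$, and the next epoch starts from $v$.

Each minimization in Eq. (3) takes one round of message passing. Indeed, the function being minimized has the form $R+\eta\sum_{k=1}^n\big(H+\Lambda(\cdot,(u^{(k)},g^{(k)}))\big)$, where the pairs $(u^{(k)},g^{(k)})$ were computed earlier. Define the running sums
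$$s=\eta n,\qquad S=au^0+\eta\sum_ku^{(k)},\qquad Y_i=\frac\eta h\sum_k\mathbb E_i\big(g^{(k)}_{ij}-g^{(k)}_{ji}\big).$$
The function separates over nodes, and eliminating $g$ gives
$$u_i=\arg\min_{|y|\le1}\Big\{|y-u^0_i|^2+s|y-x_i|^2+\langle Y_i,y\rangle-\frac{\mathbb E_i|(\nabla S)_{ij}|^p}{p\,(a+s+|y-u^0_i|^2)^{p-1}}\Big\},\tag{5}$$
$$g_{ij}=\phi\Big(\frac{(\nabla S)_{ij}}{a+s+|u_i-u^0_i|^2}\Big).\tag{6}$$
Lemma 3 shows that $R$ is convex and that the problem in Eq. (5) is strongly convex.

**Theorem 1 (Accelerated Shrinking).** *Let $p\ge2$. There is $T=O(\mu^{-1/p})$, depending only on $p$ and $\mu$, such that for every graph, every $c$ and all $x,u^0\in\mathcal B$, an epoch of length $T$ gives*
$$\operatorname{gap}(v)\le\tfrac12\operatorname{gap}(u^0).$$
*Consequently $K_2=O(\mu^{-1/p}\log(1/\varepsilon))$ for $\varepsilon\le1/2$.*

The proof is in Appendix D.2. The last term of Eq. (5) slows down the nodes around which the signal varies strongly, and this is what allows a step size of order $h$. The next inequality shows that the slowdown costs only a constant factor.

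**Proposition 1 (Hardy Inequality).** *For $p\ge2$, $x\in\mathcal B$ and every node signal $\delta$,*
$$\mathbb E\big[|\nabla u^*|^p|\delta_i|^2\big]\le4\,\mathbb E\big[|\nabla u^*|^{p-2}|\nabla\delta|^2\big]+\|\delta\|^2 .$$

**Remark 1 (The condition number is of order $1/\mu$).** For $p\ge2$, the Hessian of $P$ on $\mathcal B$ lies between $2$ and $O(1/\mu)$. Accelerated projected gradient descent therefore guarantees depth $O(\mu^{-1/2}\log(1/\varepsilon))$ (Nesterov, 2004).

This condition number is attained even at a minimizer. Join the roots of two complete binary trees of depth $n$ by an edge. Let $u$ be antisymmetric between the trees. On one tree, let it equal $\beta/2$ at the root and increase by $\beta2^{-k/(p-1)}$ from level $k-1$ to level $k$. Eq. (2) then holds with $x=u$ off the leaves and $x=u\pm\beta^{p-1}2^{-n}/\lambda$ on the leaves. For a small constant $\beta$ and large $n$, we have $x\in\mathcal B$. The Rayleigh quotient of the Hessian is $2$ on constant signals and $\Omega(1/\mu)$ on the indicator of a root.

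**The Scheme for $1\le p<2$.** Start from $(u^0,g^0)=(0,0)$ and $\Delta=1$. Run an epoch with $\alpha=\Delta^{1/2-1/p}$, $\eta=h/2$, $T=\lceil C\alpha/h\rceil$ and
$$R(u,g)=\tfrac\alpha2\|u-u^0\|^2+\tfrac1{2\alpha}\|g-g^0\|^2.\tag{7}$$
Then replace $(u^0,g^0)$ by $\bar w$ and halve $\Delta$. Repeat until $\Delta\le\varepsilon^2$, and output $u^0$. Again, each minimization separates over nodes and takes one round.

**Theorem 2.** *For $1\le p<2$, every $c$ and $\varepsilon\le1/2$, this scheme with $C$ large enough gives $K_2=O(\mu^{-1/p}\varepsilon^{-(2-p)/p})$.*

The proof is in Appendix D.3.

### 3.3 Implicit Message Passing

Let $c=1$ and $p>1$. In our variables, the update of Fu et al. replaces $v_i$ by
$$s=\frac{\mathbb E_i[M_{ij}v_j]+\lambda x_i}{\mathbb E_iM_{ij}+\lambda},\qquad M_{ij}=|v_i-v_j|^{p-2}.$$
We evaluate the weights at the new value $s$ in place of $v_i$. That is, we let $(Jv)_i$ be the unique root $s$ of
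$$\mathbb E_i\,\phi(s-v_j)+\lambda(s-x_i)=0.\tag{8}$$
This is the nonlinear Jacobi iteration for Eq. (2). The left side is increasing in $s$, so $J$ maps $\mathcal B$ to itself. Also $Ju^*=u^*$.

**Theorem 3 (Node-Wise Convergence).** *Let $c=1$, $x\in\mathcal B$ and $\varepsilon\le1/2$. On every graph:*

1. *If $p\ge2$, then $\|J^K(0)-u^*\|_\infty\le2\exp(-K\lambda^{2/p}/(2p))$. Hence $K_\infty=O(\mu^{-2/p}\log(1/\varepsilon))$.*
2. *If $1<p<2$, then $\|J^K(0)-u^*\|_\infty\le\varepsilon$ for all $K\ge C\mu^{-1/(p-1)}\varepsilon^{-(2-p)/(p-1)}$.*

The proof is in Appendix D.4.

## 4. Lower Bounds for All Message Passing Schemes

In this section, we show that the depths above cannot be improved. Both theorems assume $0<\mu\le1/2$ and $0<\varepsilon\le\varepsilon_p$, where $\varepsilon_p>0$ depends only on $p$.

**Theorem 4 (Mean-Square Lower Bounds).** *For every $c$, even if the graphs are restricted to paths:*

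1. *$K_2=\Omega(\mu^{-1/p}\varepsilon^{-(2-p)/p})$ for $1\le p<2$.*
2. *$K_2=\Omega(\mu^{-1/p}\log(1/\varepsilon))$ for $p\ge2$.*

**Theorem 5 (Node-Wise Lower Bounds).** *Even if the graphs are restricted to degree at most six:*

1. *$K_\infty=\infty$ for $p=1$, and $K_\infty=\Omega(\mu^{-1/(p-1)}\varepsilon^{-(2-p)/(p-1)})$ for $1<p<2$.*
2. *$K_\infty=\Omega(\mu^{-2/p}\log(1/\varepsilon))$ for $p\ge2$.*

The proofs are in Appendices D.5 and D.6. Together, Theorems 1–5 establish Table 1.

**Remark 2 (The hard inputs).** For $p<2$, edges with small differences transmit perturbations best, so we perturb the zero signal. For $p>2$, such edges transmit poorly, so we perturb a signal whose differences are of order $h$ on most edges. For node-wise error we place this signal on the product of a path and a tree. The slope along the path keeps the edges conducting, and the branching of the tree carries influence over distance $h^{-2}$.

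## 5. Conclusion

We have determined the depth needed to approximate $p$-Laplacian regularization with bounded normalized features and $\mu\le1/2$, in mean square for any number of channels and at every node for one channel. For $p>2$, the mean-square depth is polynomially below the square root of the condition number. No other propagation rule can reduce these worst-case depths by more than a factor depending on $p$.

## References

- Adil, D., Kyng, R., Peng, R., and Sachdeva, S. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.
- Amir, G., Nazarov, F., and Peres, Y. Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411, 2025.
- Chambolle, A. and Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.
- Cohen, M. B., Sidford, A., and Tian, K. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. *ITCS*, 2021.
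- Demko, S., Moss, W. F., and Smith, P. W. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.
- Fu, G., Zhao, P., and Bian, Y. $p$-Laplacian based graph neural networks. *ICML*, 2022. arXiv:2111.07337.
- Gan, C., Peres, Y., and Zuo, J. Sharp polynomial convergence rates for $\ell^p$-relaxation on graphs with boundary. arXiv:2512.05424, 2025.
- Jambulapati, A., Sidford, A., and Tian, K. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. *NeurIPS*, 2019.
- Jambulapati, A., Jin, Y., Sidford, A., and Tian, K. Regularized box-simplex games and dynamic decremental bipartite matching. arXiv:2204.12721, 2022.
- Klicpera, J., Bojchevski, A., and Günnemann, S. Predict then propagate: graph neural networks meet personalized PageRank. *ICLR*, 2019.
- Linial, N. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.
- Liu, X., Jin, W., Ma, Y., Li, Y., Liu, H., Wang, Y., Yan, M., and Tang, J. Elastic graph neural networks. *ICML*, 2021.
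- Livne, O. E. A near-linear-time solver for graph $p$-Laplacian semi-supervised learning via continuation in $p$. arXiv:2607.03503, 2026.
- Loukas, A. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- Nemirovski, A. and Nesterov, Y. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 1985.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Nesterov, Y. Dual extrapolation and its applications to solving variational inequalities and related problems. *Math. Program.*, 2007.
- Peres, Y., Schramm, O., Sheffield, S., and Wilson, D. B. Tug-of-war and the infinity Laplacian. *J. Amer. Math. Soc.*, 2009.
- Ravi, N. What sets the depth of a graph neural network on a power grid: topology, line weights and their arrangement. arXiv:2612.00581, 2026.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
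- Sherman, J. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.
- Storn, J. The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents. arXiv:2603.26061, 2026.
- Zhou, D. and Schölkopf, B. Regularization on discrete spaces. *DAGM*, 2005.

# Appendix

## A. Related Work

**Local Dynamics for the $p$-Laplacian.** The closest sharp rates are those of Amir et al. (2025) and Gan et al. (2025). They analyze local minimization of the $p$-energy without a fidelity term, and their bounds are polynomial in the number of nodes. The factor $\varepsilon^{-(2-p)/(p-1)}$ for $p<2$ already appears in Gan et al. Eq. (8) is the synchronous form of these dynamics with a fidelity term added. Our rates do not depend on the size of the graph, and our lower bounds apply to every scheme.

**Convex Optimization.** Regularizers that weight a primal quadratic by the dual variables were introduced by Sherman (2017) and developed by Jambulapati et al. (2019). Jambulapati et al. (2022) obtain high accuracy for box-simplex games in which such a coupling term is part of the objective. Eq. (4) adapts this idea to the $p$-energy. Our objective has no coupling term, and Proposition 1 supplies the missing growth. Its proof is a discrete Caccioppoli argument. Lemma 2 is the relative Lipschitzness analysis of Cohen et al. (2021), in the form we need.

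Theorem 2 uses restarts in the manner of Nemirovski & Nesterov (1985). For $p=1$, its rate is that of accelerated total variation denoising (Chambolle & Pock, 2011). The fast $p$-Laplacian solvers of Adil et al. (2019), Storn (2026) and Livne (2026) solve global linear systems, so their iteration counts are not bounds on depth.

**Depth Lower Bounds.** Arguing from locally indistinguishable inputs is standard in distributed computing (Linial, 1992). Loukas (2020) transferred distributed lower bounds to GNNs, and Ravi (2026) bounds the depth of message passing models on power grids. Scaman et al. (2017) prove round lower bounds for decentralized optimization of a common variable. For $p=2$, the mean-square rate is the classical Chebyshev decay rate for inverses of band matrices (Demko et al., 1984).

## B. Discussions and Future Work

**Other Feature Scales.** If $\|x\|_\infty\le r$, rescaling reduces the problem to ours, with $\mu r^{2-p}$ and $\varepsilon/r$ in place of $\mu$ and $\varepsilon$.

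**Node-Wise Error with Several Channels.** Theorem 5 extends to every $c$, but Theorem 3 uses the order of $\mathbb R$. For $p\ge2$ and any $c$, Theorem 1 and the inequality $\|u\|_\infty\le\sqrt{\mathrm{vol}}\,\|u\|$ give node-wise error $\varepsilon$ at depth $O(\mu^{-1/p}\log(\mathrm{vol}/\varepsilon))$. We do not claim that this is optimal.

**Practice.** Our results concern approximation of the minimizer, and they make no claim about classification accuracy. We have not optimized the constants or run experiments.

## C. Additional Lemmas

**Lemma 1.** *For $r\ge2$ there is $\kappa_r>0$ such that, for all vectors $y,e$,*
$$\tfrac1r|y+e|^r-\tfrac1r|y|^r-|y|^{r-2}\langle y,e\rangle\ge\kappa_r(|y|+|e|)^{r-2}|e|^2 .$$

*Proof.* By Taylor's formula, the left side is at least $|e|^2\int_0^1(1-s)|y+se|^{r-2}ds$. The bound $|y+se|\ge(|y|+|e|)/6$ holds for $s\in[0,1/4]$ if $|y|\ge|e|/2$, and for $s\in[3/4,1]$ otherwise. ∎

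Let $V(z',z)=R(z')-R(z)-R'(z)(z'-z)$ be the Bregman divergence of $R$, and let $z^T=\arg\min_{\mathcal Z}Q_T$.

**Lemma 2 (One Epoch).** *Let $R$ be differentiable, and suppose that for all $t<T$,*
$$\eta\,|\Lambda(z^{t+1}-w^t,w^t-z^t)|\le V(z^{t+1},w^t)+V(w^t,z^t).\tag{9}$$
*Then for every $z\in\mathcal Z$,*
$$\tau\big[H(\bar w)-H(z)-\Lambda(z,\bar w)\big]\le R(z)-\min_{\mathcal Z}R.$$

*Proof.* If $\Phi$ is convex and $y$ minimizes $R+\Phi$ on $\mathcal Z$, then first-order optimality gives $(R+\Phi)(z)\ge(R+\Phi)(y)+V(z,y)$ on $\mathcal Z$. Apply this to $\tilde Q=Q_t+\eta H+\eta\Lambda(\cdot,z^t)$ and then to $Q_t$:
$$
\begin{aligned}
Q_{t+1}(z^{t+1})&=\tilde Q(z^{t+1})+\eta\Lambda(z^{t+1},w^t-z^t)\\
&\ge\tilde Q(w^t)+V(z^{t+1},w^t)+\eta\Lambda(z^{t+1},w^t-z^t)\\
&\ge Q_t(z^t)+\eta H(w^t)+V(w^t,z^t)+V(z^{t+1},w^t)+\eta\Lambda(z^{t+1}-w^t,w^t-z^t).
\end{aligned}
$$
The last line uses $\Lambda(w^t,z^t)=-\Lambda(w^t,w^t-z^t)$. By Eq. (9), $\min Q_{t+1}\ge\min Q_t+\eta H(w^t)$. Summing over $t$ and using the convexity of $H$,
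$$\min R+\tau H(\bar w)\le Q_T(z)=R(z)+\tau H(z)+\tau\Lambda(z,\bar w).\qquad∎$$

For $1<q\le2$ and vectors $g,g'$, put $M=\max(|g|,|g'|)$ and $\rho(g,g')=M^{q-2}|g-g'|^2$, with $\rho(0,0)=0$.

**Lemma 3 (Joint Convexity).** *Let $p\ge2$ and let $R$ be given by Eq. (4). For $z=(u,g)$ and $z'=(u',g')$ in $\mathcal Z$,*
$$V(z',z)\ge\mathbb E\Big[\rho(g_{ij},g'_{ij})+\big(1+\tfrac14\max(|g_{ij}|,|g'_{ij}|)^q\big)|u_i-u'_i|^2\Big].$$

*Proof.* The first term of $R$ contributes $\|u-u'\|^2$, and the last term is linear. For the middle term, fix an arc and drop its indices. Put $b=u_i-u_i^0$ and $e=u_i'-u_i$, so that $|b|,|e|\le2$. The Bregman divergence of $(a+|b|^2)f(g)$ equals
$$(a+|b|^2)V_f(g',g)+f(g')|e|^2+2\big(f(g')-f(g)\big)\langle b,e\rangle,\tag{10}$$
where $V_f$ is the Bregman divergence of $f$.

The function $f$ is $C^1$. On the segment from $g$ to $g'$, its Hessian is at least $(q-1)M^{q-2}$ away from the origin. Since $q-1=1/(p-1)$, we get $aV_f\ge a(q-1)\rho/2=37\rho$. Moreover,
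$$|f(g')-f(g)|\le M^{q-1}|g-g'|=\sqrt{\rho M^q},\qquad f(g')\ge\tfrac12M^q-|f(g')-f(g)|.$$
With $y=M^{q/2}|e|$, the expression (10) is therefore at least
$$37\rho+\tfrac12y^2-(|e|+2|b|)\sqrt\rho\,y\ \ge\ 37\rho+\tfrac12y^2-6\sqrt\rho\,y\ \ge\ \rho+\tfrac14y^2.\qquad∎$$

In particular, $R$ is strictly convex on $\mathcal Z$, and $R-\|u\|^2$ is convex. Since $\mathcal B$ is compact and $R$ grows superlinearly in $g$, the minimizers in Eq. (3) exist and are unique.

**Lemma 4 (Comparison).** *Let $c=1$ and $p>1$. If $\mathbb E_i\phi(v_i-v_j)+\lambda(v_i-x_i)\le0$ for all $i$, then $v\le u^*$.*

*Proof.* Suppose that $v-u^*$ has a positive maximum at $i$. Then $v_i>u_i^*$, and $v_i-v_j\ge u^*_i-u^*_j$ for all $j$. By Eq. (2), the expression in the hypothesis is positive at $i$, a contradiction. ∎

## D. Proof of Theorems

### D.1 Proof of Proposition 1

Let $A=\mathbb E[|\nabla u^*|^p|\delta_i|^2]$ and $B=\mathbb E[|\nabla u^*|^{p-2}|\nabla\delta|^2]$. We test Eq. (1) with $v_i=|\delta_i|^2u_i^*$, whose gradient is
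$$(\nabla v)_{ij}=\frac{|\delta_i|^2+|\delta_j|^2}2(\nabla u^*)_{ij}+\big\langle\delta_i+\delta_j,(\nabla\delta)_{ij}\big\rangle\frac{u_i^*+u_j^*}2 .$$
By symmetry, the first term contributes exactly $A$ to $\mathbb E\langle g^*,\nabla v\rangle$. We have $|u_i^*|\le1$ and $\langle x_i-u_i^*,u_i^*\rangle\le|x_i|^2/4\le1/4$. Hence, by symmetry and the Cauchy–Schwarz inequality,
$$A\le\mathbb E\big[|\nabla u^*|^{p-1}(|\delta_i|+|\delta_j|)|\nabla\delta|\big]+\tfrac12\|\delta\|^2\le2\sqrt{AB}+\tfrac12\|\delta\|^2\le\tfrac12A+2B+\tfrac12\|\delta\|^2 .$$
Rearranging gives the claim. ∎

### D.2 Proof of Theorem 1

**Step 1: a pointwise inequality.** For vectors $g,\tilde g,e$ with $|e|\le2$, we claim that
$$|g-\tilde g|\,|e|\le4\rho(g,\tilde g)+(1+|g|^q)|e|^2.\tag{11}$$
Put $r=|g-\tilde g|$ and $M=\max(|g|,|\tilde g|)$. We may assume $r>0$.

- If $r\le\max(1,|g|)$, then $M\le2\max(1,|g|)$. Since $0\le2-q\le1\le q$, this gives $M^{2-q}\le2(1+|g|^q)$. Now use $r|e|\le\rho+M^{2-q}|e|^2/4$.
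- If $r>\max(1,|g|)$, then $M\le2r$, so $\rho\ge r^q/2\ge r/2$. Hence $r|e|\le2r\le4\rho$.

**Step 2: the step size condition.** Write $w^t=(u,g)$. By Eq. (6) and $|(\nabla S)_{ij}|=|(\nabla S)_{ji}|$,
$$|g_{ij}|^q\le(1+4/a)^p|g_{ji}|^q\le2|g_{ji}|^q .$$
Let $\tilde g$ be any arc signal, let $\tilde u\in\mathcal B$, and put $e=\tilde u-u$. Applying Eq. (11) to $e_i$ and to $e_j$, and then using symmetry,
$$
\begin{aligned}
h\,|\mathbb E\langle\tilde g-g,\nabla e\rangle|&\le8\,\mathbb E\rho(g,\tilde g)+\mathbb E\big[(1+|g_{ij}|^q)(|e_i|^2+|e_j|^2)\big]\\
&\le8\,\mathbb E\rho(g,\tilde g)+\mathbb E\big[(2+3|g_{ij}|^q)|e_i|^2\big]\\
&\le12\,\mathbb E\big[\rho(g,\tilde g)+(1+\tfrac14|g_{ij}|^q)|e_i|^2\big].
\end{aligned}
$$
The quantity $\Lambda(z^{t+1}-w^t,w^t-z^t)$ consists of two terms of this form. In one, $\tilde g$ comes from $z^t$ and $\tilde u$ from $z^{t+1}$. In the other, the roles are exchanged. Adding the two bounds and applying Lemma 3 gives Eq. (9) with $\eta=h/12$.

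**Step 3: progress in one epoch.** Put $\delta=u^0-u^*$. We apply Lemma 2 with $z=(u^*,g)$, where now $g=\phi(\nabla v)$. Young's inequality gives $\langle\bar g,\nabla u^*\rangle-f(\bar g)\le|\nabla u^*|^p/p$, so
$$H(\bar w)-H(z)-\Lambda(z,\bar w)\ge\|\bar u-x\|^2+\mathbb E[\langle g,\nabla\bar u\rangle-f(g)]-P(u^*).$$
The minimum of $R$ is attained at $(u^0,\phi(\nabla u^0))$ and equals $-\frac ap\mathbb E|\nabla u^0|^p$. Thus
$$R(z)-\min R=\mathbb E\big[|\delta_i|^2(1+f(g))\big]-a\,\mathbb E[\langle g,\nabla u^0\rangle-f(g)]+\tfrac ap\mathbb E|\nabla u^0|^p .$$
We have $au^0+\tau\bar u=(a+\tau)v$, $\langle g,\nabla v\rangle-f(g)=|\nabla v|^p/p$ and $f(g)\le|\nabla v|^p$. Lemma 2 therefore yields
$$\tau\|\bar u-x\|^2+\tfrac{a+\tau}p\mathbb E|\nabla v|^p-\tau P(u^*)\le\tfrac ap\mathbb E|\nabla u^0|^p+\mathbb E\big[|\delta_i|^2(1+|\nabla v|^p)\big].$$
Add $a\|u^0-x\|^2-aP(u^*)$ to both sides and use the convexity of $\|\cdot-x\|^2$. This gives
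$$(a+\tau)\operatorname{gap}(v)\le a\operatorname{gap}(u^0)+\mathbb E\big[|\delta_i|^2(1+|\nabla v|^p)\big].\tag{12}$$

**Step 4: absorbing the last term.** By Eq. (1) and Lemma 1, every node signal $e$ satisfies
$$\operatorname{gap}(u^*+e)\ge\|e\|^2+\kappa\,\mathbb E\big[|\nabla u^*|^{p-2}|\nabla e|^2+|\nabla e|^p\big].\tag{13}$$
Using $|\delta_i|\le2$, and then Proposition 1 and Eq. (13),
$$
\begin{aligned}
\mathbb E\big[|\delta_i|^2(1+|\nabla v|^p)\big]&\le\|\delta\|^2+2^{p-1}\mathbb E\big[|\delta_i|^2|\nabla u^*|^p\big]+2^{p+1}\mathbb E|\nabla(v-u^*)|^p\\
&\le C_0\big(\operatorname{gap}(u^0)+\operatorname{gap}(v)\big),
\end{aligned}
$$
where $C_0$ depends only on $p$. Eq. (12) becomes
$$(a+\tau-C_0)\operatorname{gap}(v)\le(a+C_0)\operatorname{gap}(u^0).$$
The choice $T=\lceil12(a+3C_0)/h\rceil$ gives $\tau\ge a+3C_0$, so the gap is halved.

Finally, $\operatorname{gap}(0)\le P(0)\le1$, and $\|u-u^*\|^2\le\operatorname{gap}(u)$ by Eq. (13). Starting from $0$, it suffices to run $\lceil2\log_2(1/\varepsilon)\rceil$ epochs of $2T$ rounds each. ∎

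### D.3 Proof of Theorem 2

Since $\|\nabla u\|\le2\|u\|/h$,
$$\tfrac h2\big|\Lambda((u,g),(u',g'))\big|\le\|g'\|\|u\|+\|g\|\|u'\|\le\tfrac\alpha2(\|u\|^2+\|u'\|^2)+\tfrac1{2\alpha}(\|g\|^2+\|g'\|^2).$$
So Eq. (9) holds for the regularizer (7) with $\eta=h/2$.

Let $z^*=(u^*,g^*)\in\mathcal Z$ and $\Gamma(z)=H(z)-H(z^*)-\Lambda(z^*,z)$. Then $\Gamma(0,0)\le\|x\|^2\le1$. By Eq. (1),
$$\Gamma(u,g)=\|u-u^*\|^2+\mathbb E\big[f(g)-f(g^*)-\langle g-g^*,\nabla u^*\rangle\big].$$
For $p>1$ we have $\nabla u^*=f'(g^*)$ and $q>2$, so the bracket is at least $\kappa|g-g^*|^q$ by Lemma 1. For $p=1$, the bracket equals $|\nabla u^*|-\langle g,\nabla u^*\rangle\ge0$, and $\|g-g^*\|\le2$. In both cases, $\Gamma(u,g)\le\Delta$ implies
$$\|u-u^*\|\le\Delta^{1/2},\qquad\|g-g^*\|\le C\Delta^{1-1/p}.$$

Suppose that $\Gamma(u^0,g^0)\le\Delta$. Then $R(z^*)\le C\alpha\Delta$, and Lemma 2 gives $\Gamma(\bar w)\le C\alpha\Delta/(hT)$. This is at most $\Delta/2$ once the constant in $T$ is large enough. By induction, the output has error at most $\varepsilon$. The number of rounds is
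$$O\Big(h^{-1}\sum_{k\ge0:\ 2^{-k}>\varepsilon^2}2^{k(1/p-1/2)}\Big)=O\big(h^{-1}\varepsilon^{-(2-p)/p}\big).\qquad∎$$

### D.4 Proof of Theorem 3

**Part 1.** For $p\ge2$ the function $\phi$ is $C^1$, so $J$ is $C^1$ by the implicit function theorem. Fix $v\in\mathcal B$ and a node $i$. Put
$$s=(Jv)_i,\qquad m_j=\phi'(s-v_j)=(p-1)|s-v_j|^{p-2},\qquad Z=\lambda+\mathbb E_im_j .$$
The Jacobian is given by $(J'(v)\xi)_i=\mathbb E_i[m_j\xi_j]/Z$, so its entries are nonnegative. We bound it with a quadratic potential, as in the martingale arguments for tug-of-war (Peres et al., 2009).

Let $\Psi(y)=2p-y^2$. By Eq. (8), $\mathbb E_i[m_j(v_j-s)]=(p-1)\lambda(s-x_i)$. Expanding $\Psi$ around $s$ gives
$$
\begin{aligned}
\mathbb E_i[m_j\Psi(v_j)]&=(Z-\lambda)\Psi(s)+2(p-1)\lambda s(x_i-s)-(p-1)\mathbb E_i|v_j-s|^p\\
&\le Z\Psi(s)-p\lambda-(p-1)\mathbb E_i|v_j-s|^p .
\end{aligned}
$$
Here we used $s(x_i-s)\le1/4$ and $\Psi(s)\ge2p-1\ge p+(p-1)/2$.

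For $y\ge0$ we have $h^2y^{p-2}\le h^p+y^p$. Together with $h\le1$ and $h^p=\lambda$, this gives
$$h^2Z\le p\lambda+(p-1)\mathbb E_i|v_j-s|^p .$$
Applying $\Psi$ coordinatewise, we conclude that
$$J'(v)\Psi(v)\le\Psi(Jv)-h^2\le\Big(1-\frac{h^2}{2p}\Big)\Psi(Jv).$$
By the chain rule and nonnegativity, $(J^K)'(v)\Psi(v)\le e^{-Kh^2/(2p)}\Psi(J^Kv)$. Since $p\le\Psi\le2p$ on $[-1,1]$, every row sum of $(J^K)'(v)$ is at most $2e^{-Kh^2/(2p)}$. Integrating along the segment from $u^*$ to $0$, which lies in $\mathcal B$, proves the claim.

**Part 2.** For $1<p<2$, we have $\phi(y)-\phi(y-r)\le2r^{p-1}$ for all real $y$ and $r\ge0$. Suppose that $\|v-u^*\|_\infty\le e\le1$, and put $r=(\lambda e/4)^{1/(p-1)}\le e/4$. At $s=u_i^*+e-r$, the left side of Eq. (8) is at least
$$\mathbb E_i\phi(u_i^*-u_j^*-r)+\lambda(u_i^*-x_i)+\lambda(e-r)\ge-2r^{p-1}+\lambda(e-r)\ge0 .$$
Hence $(Jv)_i\le u_i^*+e-r$. The lower bound is symmetric, so $\|Jv-u^*\|_\infty\le e-r$.

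The error therefore never increases, and it drops from at most $e$ to at most $e/2$ within $1+(e/2)(\lambda e/8)^{-1/(p-1)}$ rounds. The initial error is at most $1$. Summing over the values $e=2^{-k}>\varepsilon$ proves the claim. ∎

### D.5 Proof of Theorem 4

All our lower bounds rest on one observation. Suppose that $x,x'\in\mathcal B$ agree within distance $K$ of every node of a set $\mathcal S$, and let $\delta$ be the difference of their minimizers. A scheme of depth $K$ gives the same output on $\mathcal S$ for both inputs. On one of them, its error is therefore at least half the norm of $\delta\mathbf 1_{\mathcal S}$. This holds for both of our norms.

It suffices to treat $c=1$. If the input vanishes outside the first channel, then so does the minimizer.

**Part 1.** Put $\theta=32\varepsilon$ and $n=\lfloor\theta^{1-2/p}/(32h)\rfloor$. For small $\varepsilon_p$ we have $\theta\le1$ and $n\ge1$. On the path with nodes $1,\dots,4n$, let $x_t=\theta\mathbf 1[t>2n]$ and $x'=0$. The minimizer for $x'$ is $0$.

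Let $u^*$ be the minimizer for $x$. Testing Eq. (1) with a constant gives $\mathbb Eu_i^*=\theta/2$. Also $\mathbb E|\nabla u^*|^p\le pP(0)\le p\theta^2$. Hence
$$\max u^*-\min u^*\le4nh\,\mathbb E|\nabla u^*|\le8nh\theta^{2/p}\le\theta/4,$$
so $u^*\ge\theta/4$ everywhere.

The set $\mathcal S=\{1,\dots,n\}$ carries at least $1/6$ of the volume, and its distance from the support of $x$ exceeds $n$. A scheme of depth $n$ thus has error at least $\theta/(8\sqrt6)>\varepsilon$. So $K_2>n$.

**A sloped signal for $p\ge2$.** The following construction is also used in Appendix D.6. Put
$$\ell=\lceil2/h\rceil,\qquad b=\frac1{16\ell},\qquad\text{so that}\quad2^p\le\lambda\ell^p\le3^p .$$
Define a trapezoidal wave by $\chi(s)=\min(s,\ell,4\ell-s)/\ell$ on $[0,4\ell]$ and $\chi(s+4\ell)=-\chi(s)$. For an integer $m\ge1$, take the path with nodes $0,\dots,4\ell m$, and define
$$U_0=0,\qquad\phi(U_{t+1}-U_t)=b^{p-1}\chi(t+\tfrac12),\qquad x_t=U_t+\lambda^{-1}\mathbb E_t\,\phi(U_t-U_j).\tag{14}$$
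The increments of $U$ have size at most $b$, and they are negated after every $4\ell$ steps. So $0\le U\le4\ell b=1/4$.

The wave $\chi$ is $(1/\ell)$-Lipschitz and vanishes at both ends of the path. Hence $|x_t-U_t|\le b^{p-1}/(2\ell\lambda)\le1/4$ at every node, including the endpoints. Thus $\|x\|_\infty\le1/2$. By Eq. (2), $U$ is the minimizer for $x$.

**Part 2.** Write $n=4\ell m$. Let $\xi_t=\frac12\mathbf 1[t>n/2]$ and $x'=x+\xi\in\mathcal B$, and let $U+\delta$ be the minimizer for $x'$. Lemma 4 gives $\delta\ge0$. For $t<n$, put
$$I_t=\phi(U_{t+1}-U_t+\delta_{t+1}-\delta_t)-\phi(U_{t+1}-U_t).$$
Subtract the two instances of Eq. (2), multiply by the degrees, and sum over the nodes up to $t$, or over all nodes. This gives
$$I_t=\lambda\sum_{s\le t}d_s(\delta_s-\xi_s),\qquad\sum_{s\le n}d_s\delta_s=\sum_{s\le n}d_s\xi_s\ge n/4.\tag{15}$$

By convexity and Lemma 1, $(\phi(y+e)-\phi(y))e\ge\kappa|y|^{p-2}e^2$. So we can write $I_t=\sigma_t(\delta_{t+1}-\delta_t)$ with $\sigma_t\ge\kappa|U_{t+1}-U_t|^{p-2}>0$. Since $(p-2)/(p-1)<1$,
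$$\sum_{t<n}\frac1{\sigma_t}\le Cb^{2-p}\sum_{t<n}|\chi(t+\tfrac12)|^{-\frac{p-2}{p-1}}\le Cm\ell^{p-1}.$$

Let $y_t=\delta_t+\ell^{-1}\sum_{s<t}\delta_s$. By Eq. (15), $I_t\le2\lambda\ell y_t$, and so
$$y_{t+1}=y_t+\frac{I_t}{\sigma_t}+\frac{\delta_t}\ell\le y_t\Big(1+\frac{2\lambda\ell}{\sigma_t}+\frac1\ell\Big).$$
Multiplying these inequalities and using $\lambda\ell^p\le3^p$ gives $y_n\le e^{C_1m}\delta_0$, where $C_1$ depends only on $p$. On the other hand, Eq. (15) gives $y_n\ge\ell^{-1}\sum_{s\le n}\delta_s\ge n/(8\ell)\ge1/2$. Hence $\delta_0\ge e^{-C_1m}/2$.

For $t\le n/2$ we have $I_t\ge0$, so $\delta_t\ge\delta_0$ on $\mathcal S=\{0,\dots,\ell m\}$. This set carries at least $1/4$ of the volume, and its distance from the support of $\xi$ exceeds $\ell m$. A scheme of depth $\ell m$ thus has error at least $e^{-C_1m}/8$.

Take $m=\lfloor C_1^{-1}\log(1/(16\varepsilon))\rfloor$, which is positive for small $\varepsilon_p$. The error is then at least $2\varepsilon$. So $K_2>\ell m=\Omega(h^{-1}\log(1/\varepsilon))$. ∎

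### D.6 Proof of Theorem 5

**Part 1.** Let $1<p<2$, $\theta=4\varepsilon$ and $n=\lfloor\theta(6\lambda\theta)^{-1/(p-1)}\rfloor$. For small $\varepsilon_p$ we have $\theta\le1/8$ and $n\ge1$. On the complete binary tree of depth $n$, give the nodes of level $k$ the value $u_k$, where
$$u_0=\theta,\qquad I_0=\lambda\theta,\qquad u_{k+1}=u_k+I_k^{1/(p-1)},\qquad I_k=\tfrac12(I_{k-1}+3\lambda u_k).$$
By induction on $k\le n$, we have $u_k\le\theta+k(6\lambda\theta)^{1/(p-1)}\le2\theta$ and $0<I_k\le6\lambda\theta$.

Let $x$ vanish off the leaves and equal $u_n+I_{n-1}/\lambda\le8\theta$ on the leaves. Then $x\in\mathcal B$, and Eq. (2) holds at every node. The minimizers for $x$ and for $0$ differ by $4\varepsilon$ at the root, while the inputs agree within distance $n-1$ of the root. Hence $K_\infty\ge n$.

For $p=1$, let $n\ge1$ be arbitrary, take $u_k=\theta$ for all $k$, and define $I_k$ and $x$ as before. Then $0<I_k\le3\lambda\theta\le1$. Put $g^*=I_k$ on the arcs from level $k+1$ to level $k$, and $g^*=-I_k$ on the reverse arcs. These values are subgradients of $|\cdot|$ at $0$, and Eq. (1) holds. So $K_\infty\ge n$ for every $n$.

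**Part 2.** Take the path of Eq. (14) with $m=1$, and a complete binary tree of depth $n\ge1$. Write $|\nu|$ for the level of a tree node $\nu$. Let $\mathcal G$ be their tensor product, in which $(t,\nu)$ is adjacent to $(t',\nu')$ when $|t-t'|=1$ and $\nu$ is adjacent to $\nu'$. Its degrees are at most six.

By Eq. (2), the input $x(t,\nu)=x_t$ has minimizer $U(t,\nu)=U_t$. Let $\xi=\frac12\mathbf 1[|\nu|=n]$ and $x'=x+\xi\in\mathcal B$.

We will choose constants $A\ge40$ and $\theta>0$ depending only on $p$. Put $\omega=\pi/(2\ell)$ and $\gamma=1+A/\ell^2$, and define
$$\delta(t,\nu)=\begin{cases}\theta\,\gamma^{|\nu|-n}\sin(\omega(t-\ell)),&\ell\le t\le3\ell,\\0,&\text{otherwise.}\end{cases}$$
We show that the minimizer for $x'$ is at least $U+\delta$. By Lemma 4, it suffices to verify at every node $i$ that
$$N_i:=\mathbb E_i\big[\phi(U_j-U_i+\delta_j-\delta_i)-\phi(U_j-U_i)\big]\ge\lambda(\delta_i-\xi_i).\tag{16}$$
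If $\delta_i=0$, this holds because $\delta\ge0$ and $\phi$ is increasing.

Now let $i=(t,\nu)$ with $\ell<t<3\ell$, so that $U_{t\pm1}=U_t\pm b$. For a tree neighbor $\nu'$ of $\nu$, the two terms of Eq. (16) with $j=(t\pm1,\nu')$ sum to
$$\phi\big(b+\delta(t+1,\nu')-\delta_i\big)-\phi\big(b+\delta_i-\delta(t-1,\nu')\big)=2\phi'(\zeta)\,\delta_i\big(\gamma^{|\nu'|-|\nu|}\cos\omega-1\big).\tag{17}$$
Here $\zeta$ is given by the mean value theorem. Along any edge, $\delta$ changes by at most $\theta(\omega+\gamma-1)\le16\theta(2+A)b$, and this also bounds $|\zeta-b|$. So if $\theta$ is small enough in terms of $A$ and $p$,
$$0.9\le\phi'(\zeta)/\phi'(b)\le1.1.\tag{18}$$

Put $y=A\ell^{-2}\cos\omega$. Since $\ell\ge2$ and $A\ge40$, we have $\cos\omega\ge1/2$ and $1-\cos\omega\le2/\ell^2\le y/10$. It follows that
$$\gamma\cos\omega-1\ge0.9y,\qquad0\le1-\gamma^{-1}\cos\omega\le1.1y .$$
A tree node that is not a leaf has two children and at most one parent. Averaging Eq. (17) therefore gives
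$$N_i\ge\frac{2(0.81)-1.21}3\,\phi'(b)y\,\delta_i\ge\tfrac18\phi'(b)y\,\delta_i\qquad\text{if }|\nu|<n,$$
$$N_i\ge-2\phi'(b)y\,\theta\qquad\text{if }|\nu|=n .$$
Moreover, $\phi'(b)y=(p-1)16^{2-p}A\ell^{-p}\cos\omega$ lies between $\kappa A\lambda$ and $CA\lambda$.

First fix $A\ge\max(40,8/\kappa)$. Then fix $\theta$ so small that Eq. (18) holds and $(1+2CA)\theta\le1/2$. The two bounds on $N_i$ now give Eq. (16) at all nodes.

At the node $(2\ell,\text{root})$, the two minimizers thus differ by at least $\theta\gamma^{-n}\ge\theta e^{-An/\ell^2}$. The inputs agree within distance $n-1$ of this node. Take $n=\lfloor A^{-1}\ell^2\log(\theta/(4\varepsilon))\rfloor$, which is positive for small $\varepsilon_p$. The difference is then at least $4\varepsilon$, so
$$K_\infty\ge n=\Omega\big(\mu^{-2/p}\log(1/\varepsilon)\big).\qquad∎$$
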